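\documentclass[oneside]{amsart}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{problem}{Problem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bn}{\boldsymbol{n}}
\newcommand{\bff}{\boldsymbol{f}}
\newcommand{\bchi}{\boldsymbol{\chi}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\ms}[1]{\mathsf{#1}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Spec}{Spec}

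\begin{document}

\title[Fictitious domain elasticity in the incompressible limit]{Locking and spectral lower bounds for fictitious domain formulations of nearly incompressible elasticity on Cartesian grids}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Benzi, Feder, Heltai and Mugnaioni applied their augmented Lagrangian preconditioners to a fictitious domain formulation of linear elasticity, and left open the question of robustness as the Lam\'e parameter $\lambda$ tends to infinity. We show that both the discretization and the preconditioners meet a barrier in this limit. We use continuous $\cQ^k$ elements, $k\ge2$, for all unknowns, on uniform Cartesian grids in dimension $d=2,3$. On a single grid these elements converge uniformly in $\lambda$. For two parallel grids with irrational mesh ratios, we prove that convergence is uniform if and only if $k\ge6$ or, in every direction, the ratio of background to immersed spacing is below $(k-1)/2$. For almost every relative rotation of two cubic grids, every degree locks once the ratio is large enough. In these rotated cases, and above the threshold for parallel grids with $k\le5$ and uniformly separated grid planes, the method converges for all loads exactly when $\lambda h^{2k}\to0$. The smallest eigenvalue under the ideal preconditioner has exact order $\gamma/(\gamma+\lambda h^{d-2})$. Under the modified preconditioner, the quotient of the extreme eigenvalue moduli, minimized over both augmentation parameters, grows like $\lambda^{1/2}$ on every sufficiently fine pair of parallel grids with a ratio larger than $(k-1)/k$ and different from one.
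\end{abstract}

\maketitle

\section{Introduction}

This paper concerns linear elasticity problems in which a stiff inclusion lies in a softer matrix and both materials are nearly incompressible, as happens in rubber composites and biological tissue. We ask whether an unfitted method, and the preconditioners designed for it, keep their properties as the first Lam\'e parameter $\lambda$ tends to infinity.

The method is the fictitious domain formulation with distributed Lagrange multiplier (FD-DLM), developed for fluid--structure interaction in~\cite{BCG} and for elliptic interface problems in~\cite{ABGLR,BGR,ABG}. One mesh covers the whole body, a second covers the inclusion, and a multiplier ties the two displacements together. When the multiplier and the immersed displacement use the same finite element space, the system matrix is
\begin{equation}\label{eq:system}
\begin{bmatrix}\ms A&0&\ms C^T\\0&\ms A_2&-\ms M\\ \ms C&-\ms M&0\end{bmatrix}.
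\end{equation}
Here $\ms A$ is symmetric positive definite, $\ms A_2$ is symmetric positive semidefinite, $\ms M$ is the immersed mass matrix, and $\ms C$ couples the meshes.

Benzi, Feder, Heltai and Mugnaioni~\cite{BFHM} proposed an \emph{ideal} and a two-parameter \emph{modified} augmented Lagrangian (AL) preconditioner for~\eqref{eq:system}, building on work for the Oseen problem~\cite{BO,BOW}. They proved mesh-independent eigenvalue bounds for the ideal one. They also reported low iteration counts for the modified one on a three-dimensional elasticity problem, and left robustness in the incompressible limit open~\cite[Sect.~7.6]{BFHM}. The modified preconditioner has since been carried over to beam--solid coupling~\cite{FSPM}. A variational AL framework that includes immersed elasticity appears in~\cite{BFHM2}. Its eigenvalue bound involves the continuity constant of the bilinear form, which grows with $\lambda$. For the scalar problem, Feder~\cite{Feder} obtains robustness in the coefficient contrast under a mesh ratio condition, and Alshehri~\cite{Alshehri} tests a multigrid Schur complement preconditioner.

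Before a solver can be useful for large $\lambda$, the discretization has to converge. The $\cQ^1$ elements used for elasticity in~\cite{BFHM} already suffer volumetric locking on a single grid. A classical remedy is to raise the degree~\cite{Vogelius,BS}: on a Cartesian grid, $\cQ^k$ elements with $k\ge2$ converge uniformly in $\lambda$, though at a reduced rate. In FD-DLM, however, incompressibility is imposed twice, on the background displacement and on its $L^2$ projection onto the immersed mesh. Counting constraints against unknowns is an old heuristic for predicting locking~\cite{NPR}. Embedded mesh methods are also known to lock near an interface under a large stiffness contrast~\cite{SLP,LSP}, and sensitivity to the mesh ratio has been observed in a mixed immersed method for incompressible solids~\cite{MB}. We know of no earlier analysis of the two divergence constraints in FD-DLM elasticity.

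Our contributions, all for $k\ge2$ and uniform Cartesian grids, are as follows. First, let the grids be parallel and let $\rho_i$ be the background spacing divided by the immersed spacing in direction $i$. If the $\rho_i$ are irrational, we prove that the method converges uniformly in $\lambda$ if and only if
\[
k\ge6\qquad\text{or}\qquad\max_i\rho_i<\frac{k-1}{2}.
\]
Quadratic elements can therefore lock even when the immersed grid is almost twice as coarse as the background grid. The failure occurs in the bulk of the inclusion, and the approximations of a fixed smooth solution can tend to zero. Second, we show that for almost every relative rotation of two cubic grids, every degree locks once the mesh ratio exceeds a constant depending on the degree and the rotation. Third, we locate the onset of locking at $\lambda\asymp h^{-2k}$, assuming in the parallel case that the grid planes stay a fixed fraction of a cell apart. Finally, we prove that the ideal AL preconditioner keeps its spectrum away from zero exactly when $\gamma\gtrsim\lambda h^{d-2}$. For the modified one, on fine parallel grids with some $\rho_i>(k-1)/k$, $\rho_i\ne1$, no tuning helps: the best possible quotient of the extreme eigenvalue moduli grows like $\lambda^{1/2}$.

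The results concern the pure displacement formulation of~\cite{BFHM} with exact integration. As in the analysis in~\cite{BFHM}, the statements on preconditioners are about eigenvalues and assume exact block solves. We do not claim lower bounds on GMRES iteration counts.

Section~\ref{sec:method} introduces the problem and its discretization. Section~\ref{sec:transfer} reduces the two divergence constraints to a question about univariate splines. Sections~\ref{sec:parallel} and~\ref{sec:rotated} treat parallel and rotated grids. Section~\ref{sec:spectral} contains the spectral analysis, and Section~\ref{sec:conclusions} lists what remains open. Two technical lemmas are proved in Appendix~\ref{sec:appendix}.

\section{Elasticity interface problem and fictitious domain approach}\label{sec:method}

\subsection{Notation}
We write $(\cdot,\cdot)_D$ for the $L^2(D)$ inner product and $\|\cdot\|_{s,D}$ for the $H^s(D)$ norm, omitting $D$ when it is clear. Vector fields are bold, and $v_i$ is the $i$-th component of $\bv$. Matrices and coefficient vectors are in sans serif, $|\cdot|$ is the Euclidean norm, and $\nu$ denotes an eigenvalue. The jump of a univariate function is $[g]_x=g(x^+)-g(x^-)$.

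Positive constants $c,C$ may depend on the degree, the geometry, the ratios of the grid spacings and the numbers $\mu,\delta_\mu,\vartheta$ below. They never depend on $h$, $\lambda$ or the augmentation parameters. We write $x\asymp y$ for $cy\le x\le Cy$.

\subsection{Elasticity interface problem}
Let $d\in\{2,3\}$, let $\Omega\subset\R^d$ be an open box, and let the inclusion $\Omega_2=I_1\times\dots\times I_d$ be an open box with closure in $\Omega$. The Lam\'e parameters are $(\mu,\lambda)$ in the matrix and $(\mu+\delta_\mu,(1+\vartheta)\lambda)$ in the inclusion. The numbers $\mu,\delta_\mu,\vartheta>0$ are fixed, and $\lambda\ge1$. Set $V=[H_0^1(\Omega)]^d$, $Z=\{\bv\in V:\dv\bv=0\}$, and
\begin{align*}
a(\bu,\bv)&=2\mu(\varepsilon(\bu),\varepsilon(\bv))_\Omega+\lambda(\dv\bu,\dv\bv)_\Omega,\\
a_2(\bu,\bv)&=2\delta_\mu(\varepsilon(\bu),\varepsilon(\bv))_{\Omega_2}+\vartheta\lambda(\dv\bu,\dv\bv)_{\Omega_2},
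\end{align*}
where $\varepsilon$ is the symmetric gradient.

\begin{problem}\label{prob:cont}
Given $\bff\in[L^2(\Omega)]^d$, find $\bu^\lambda\in V$ such that $a(\bu^\lambda,\bv)+a_2(\bu^\lambda,\bv)=(\bff,\bv)$ for all $\bv\in V$.
\end{problem}

We denote by $\bu^\infty$ the solution of the same problem with $V$ replaced by $Z$. By the usual convergence of the penalty method, $\lambda\mapsto\bu^\lambda$ is continuous from $[1,\infty]$ to $V$.

\subsection{Finite element discretization}
Each box carries a uniform Cartesian grid. Let $h$ be the immersed spacing in the first direction. We consider a sequence of pairs of grids with $h\to0$ in which all spacings are fixed multiples of $h$, as under simultaneous uniform refinement. The grids are \emph{parallel} if $\Omega=J_1\times\dots\times J_d$. In that case $\rho_i$ is the background spacing divided by the immersed spacing in direction $i$.

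Throughout, $k\ge2$. Let $V_h\subset V$ and $V_{2,h}\subset[H^1(\Omega_2)]^d$ consist of the continuous piecewise $\cQ^k$ fields on the two grids. We discretize~\cite[Problem~4]{BFHM} with multiplier space $V_{2,h}$.

\begin{problem}\label{prob:disc}
Find $(\bu_h^\lambda,\bu_{2,h},\bxi_h)\in V_h\times V_{2,h}\times V_{2,h}$ such that
\begin{align*}
a(\bu_h^\lambda,\bv)+(\bxi_h,\bv)_{\Omega_2}&=(\bff,\bv)_\Omega&&\forall\bv\in V_h,\\
a_2(\bu_{2,h},\bz)-(\bxi_h,\bz)_{\Omega_2}&=0&&\forall\bz\in V_{2,h},\\
(\bchi,\bu_h^\lambda-\bu_{2,h})_{\Omega_2}&=0&&\forall\bchi\in V_{2,h}.
\end{align*}
\end{problem}

Let $\Pi$ be the $L^2(\Omega_2)$ projection onto $V_{2,h}$. It acts on each component as a tensor product $\Pi_1\otimes\dots\otimes\Pi_d$ of univariate projections. The last equation gives $\bu_{2,h}=\Pi\bu_h^\lambda$, so $\bu_h^\lambda$ minimizes
\[
\mathcal E_h(\bv)=\tfrac12a(\bv,\bv)+\tfrac12a_2(\Pi\bv,\Pi\bv)-(\bff,\bv)
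\]
over $V_h$. We measure the violation of the two divergence constraints by
\[
D(\bv)=\|\dv\bv\|_{0,\Omega}+\|\dv\Pi\bv\|_{0,\Omega_2}.
\]
Korn's inequality gives
\begin{equation}\label{eq:energy}
\|\bu_h^\lambda\|_1^2+\lambda D(\bu_h^\lambda)^2\le C(\bff,\bu_h^\lambda)\le C\|\bff\|_0^2 .
\end{equation}
For fixed $h$ and $\lambda\to\infty$, $\bu_h^\lambda$ tends to the minimizer $\bu_h^\infty$ of $\mathcal E_h$ on $\{\bv\in V_h:D(\bv)=0\}$.

We say that the method \emph{converges uniformly} if $\sup_{\lambda\ge1}\|\bu^\lambda-\bu_h^\lambda\|_1\to0$ as $h\to0$ for every $\bff$, and that it \emph{locks} otherwise. Locking thus means loss of convergence, which is stronger than the loss of order studied in~\cite{BS}.

\begin{lemma}[Convergence criterion]\label{lem:criterion}
Let $h\to0$ and $\lambda=\lambda(h)\to\lambda_*\in[1,\infty]$.
\begin{itemize}
\item[(a)] If $\lambda_*<\infty$, then $\bu_h^\lambda\to\bu^{\lambda_*}$ in $V$. The same holds for $\lambda_*=\infty$, provided that every $\bv$ in some set with dense span in $Z$ is the limit in $V$ of fields $\bv_h\in V_h$ with $\lambda D(\bv_h)^2\to0$.
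\item[(b)] If $\lambda_*=\infty$ and $\bu_h^\lambda\to\bu^\infty$ in $L^2$, then $\lambda D(\bu_h^\lambda)^2\to0$.
\end{itemize}
\end{lemma}

\begin{proof}
On uniform grids $\Pi$ is stable in $H^1$~\cite{BX}, and $\|\bv-\Pi\bv\|_0\le Ch\|\bv\|_1$. Hence, if $\bv_h\to\bv$ weakly or strongly in $H^1$, then $\Pi\bv_h\to\bv$ on $\Omega_2$ in the same sense.

(a) Let $\mathcal E_*$ be the energy minimized by $\bu^{\lambda_*}$, with domain $V$ or $Z$. By~\eqref{eq:energy}, every weak cluster point of $\bu_h^\lambda$ lies in that domain. Lower semicontinuity gives $\liminf\mathcal E_h(\bu_h^\lambda)\ge\mathcal E_*(\bu^{\lambda_*})$. For $\bv$ in a dense subspace of the domain there are $\bv_h\to\bv$ with $\mathcal E_h(\bv_h)\to\mathcal E_*(\bv)$. Since $c\|\bu_h^\lambda-\bv_h\|_1^2\le\mathcal E_h(\bv_h)-\mathcal E_h(\bu_h^\lambda)$, we obtain
\[
c\limsup\|\bu_h^\lambda-\bv\|_1^2\le\mathcal E_*(\bv)-\mathcal E_*(\bu^{\lambda_*}).
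\]
Now let $\bv\to\bu^{\lambda_*}$.

(b) The convergence is also weak in $V$. We have $a(\bu_h^\lambda,\bu_h^\lambda)+a_2(\Pi\bu_h^\lambda,\Pi\bu_h^\lambda)=(\bff,\bu_h^\lambda)\to(\bff,\bu^\infty)$. By lower semicontinuity, the terms on the left containing $\mu$ and $\delta_\mu$ already have lower limit at least $(\bff,\bu^\infty)$. The terms containing $\lambda$ must therefore tend to zero.
\end{proof}

\begin{proposition}[Moderate values of $\lambda$]\label{prop:moderate}
If $\lambda=\lambda(h)$ satisfies $\lambda h^{2k}\to0$, then $\|\bu^\lambda-\bu_h^\lambda\|_1\to0$.
\end{proposition}

\begin{proof}
Smooth, compactly supported, divergence-free fields are dense in $Z$~\cite[Ch.~I, Th.~1.6]{Temam}. The nodal interpolant $\bv_h$ of such a field $\bv$ satisfies $D(\bv_h)\le C\|\bv_h-\bv\|_1+C\|\Pi\bv-\bv\|_{1,\Omega_2}=O(h^k)$. Apply Lemma~\ref{lem:criterion}(a) along subsequences on which $\lambda$ converges in $[1,\infty]$.
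\end{proof}

\section{Reduction to univariate splines}\label{sec:transfer}

In this section we examine the commutator
\[
Eg=(\Pi_1g)'-\Pi_1g',\qquad g\in H^1(I_1),
\]
which governs whether $\Pi$ preserves divergence-free fields. A \emph{spline} is a piecewise polynomial of degree at most $k$, and its smoothness is stated separately. It is an \emph{immersed} or a \emph{background} spline according to the partition on which it is defined. If $g$ is a spline with nodes $x_j$ and $\psi\in W^{k+1,\infty}(\R)$ has compact support, integration by parts gives
\begin{equation}\label{eq:ibp}
(g,\psi^{(k+1)})=\sum_j\sum_{l=0}^k(-1)^{l+1}[g^{(l)}]_{x_j}\,\psi^{(k-l)}(x_j).
\end{equation}
The \emph{jet} of $\psi$ at $x$ is the vector $(\psi(x),\dots,\psi^{(k-2)}(x))$, which has $k-1$ entries.

We often use \emph{scaled coordinates}, in which the immersed nodes are the integers. Let $\cH$ be the space of functions $\Phi\in C^k(\R)$ that are polynomials of degree at most $2k+1$ on each cell $(n,n+1)$ and have zero jet at every integer. By two-point Hermite interpolation, the values $\Phi^{(k-1)}(n)$ and $\Phi^{(k)}(n)$ can be prescribed freely and determine $\Phi$. Each node $n$ thus carries two basis functions, supported in $[n-1,n+1]$.

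Let $\cH_h$ consist of the elements of $\cH$, written in physical coordinates, that vanish outside $I_1$. Let $\cS_h$ be the space of functions of $x'=(x_2,\dots,x_d)$ spanned by products $\phi_2(x_2)\cdots\phi_d(x_d)$, where $\phi_i\in C^1(\R)$ is an immersed spline that vanishes outside $I_i$. Given $\bv\in V$ and $\phi\in\cS_h$, we define two functions of $x_1$ by
\begin{equation}\label{eq:gw}
g=\int v_1\phi\,dx',\qquad w=\sum_{i\ge2}\int v_i\,\partial_i\phi\,dx',\qquad\text{so that}\qquad g'-w=\int(\dv\bv)\,\phi\,dx'.
\end{equation}
The next estimate does not involve the background grid.

\begin{lemma}[A hidden constraint]\label{lem:transfer}
For all $\bv\in V$ and $\Psi\in\cH_h\otimes\cS_h$,
\[
|(v_1,\partial_1^{k+1}\Psi)|\le Ch^{-k}\|\Psi\|_0\,D(\bv).
\]
\end{lemma}

\begin{proof}
Let $\Phi\in\cH_h$ be a basis function attached to the node $n$. The spline $\Phi^{(k+1)}$ is supported on the two adjacent cells and has mean zero. On each of these cells take a polynomial that vanishes at both ends and has the same coefficient of $x^k$ as $\Phi^{(k+1)}$, which is possible since $k\ge2$. Add a multiple of the hat function at $n$ to obtain a function $s_0$ of mean zero. Then $\Phi^{(k+1)}=s_0+s_1'$, where $s_0,s_1$ are continuous immersed splines supported on the two cells. For $g\in H^1(I_1)$,
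\[
(g-\Pi_1g,\Phi^{(k+1)})=(g-\Pi_1g,s_1')=(Eg,s_1).
\]
By~\eqref{eq:ibp} and the continuity of $\Pi_1g$ and $\Pi_1g'$, we also have $(\Pi_1g,\Phi^{(k+1)})=[Eg]_n\,\Phi^{(k-1)}(n)$. Since $Eg$ is an immersed spline, there is a spline $\sigma_\Phi$, supported on the same two cells, such that
\[
(g,\Phi^{(k+1)})=(Eg,\sigma_\Phi)\qquad\forall g\in H^1(I_1).
\]
Extend $\Phi\mapsto\sigma_\Phi$ linearly to $\cH_h$. The construction is local and the same at every node, so scaling gives $\|\sigma_\Phi\|_0\le Ch^{-k}\|\Phi\|_0$.

Now take $g,w$ from~\eqref{eq:gw}. The transverse projections fix both $\phi$ and $\partial_i\phi$, whence $\int(\dv\Pi\bv)\phi\,dx'=(\Pi_1g)'-\Pi_1w$. Subtracting $\Pi_1(g'-w)$ yields $Eg$. Therefore
\[
(v_1,\partial_1^{k+1}(\Phi\phi))=(\dv\Pi\bv-\Pi_1\dv\bv,\ \sigma_\Phi\,\phi)_{\Omega_2}.
\]
The claim follows by linearity, because tensoring $\Phi\mapsto\sigma_\Phi$ with the identity preserves its $L^2$ norm.
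\end{proof}

The following converse will produce fields with $D(\bv)=0$.

\begin{lemma}[Exact commutation]\label{lem:commute}
Let $g\in H^1(I_1)$ be a polynomial of degree at most $k$ on the first and on the last immersed cell. If $(g,\Phi^{(k+1)})=0$ for all $\Phi\in\cH_h$, then $Eg=0$.
\end{lemma}

\begin{proof}
Let $\bar g$ be the $L^2$ projection of $g$ onto discontinuous immersed splines. Then $(\bar g,\Phi^{(k+1)})=0$ for all $\Phi\in\cH_h$, and~\eqref{eq:ibp} shows that $\bar g\in C^1$. Hence $\Pi_1g=\bar g$, and $\bar g'$ lies in the range of $\Pi_1$. Since $g=\bar g$ at the ends of $I_1$, every $s$ in that range satisfies $(g'-\bar g',s)=-(g-\bar g,s')=0$. Thus $\Pi_1g'=\bar g'$.
\end{proof}

We finally bound the number of zeros of an element of $\cH$. The argument is the variation diminishing property familiar from $\beta$-splines~\cite{Goodman}, and we use it in the spirit of the Schoenberg--Whitney theorem~\cite{SW}. In scaled coordinates, every $\Phi\in\cH$ has the form
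\begin{equation}\label{eq:cubic}
\Phi(n+t)=(-1)^{n(k-1)}\,\omega(t)^{k-1}q_n(t),\qquad\omega(t)=t(1-t),\quad0\le t\le1,
\end{equation}
where $q_n$ has degree at most three.

\begin{lemma}[Zero count]\label{lem:zeros}
Let $\alpha<\beta$ be integers, and let $\Phi\in\cH$ vanish identically on no cell of $[\alpha,\beta]$. Let $N$ be the number of its zeros in the open cells of $[\alpha,\beta]$, counted with multiplicity. Let $m_\alpha$ be the order of vanishing of $q_\alpha$ at $0$, and $m_\beta$ that of $q_{\beta-1}$ at $1$. Then
\[
N+m_\alpha+m_\beta\le2(\beta-\alpha)+1.
\]
Moreover, $m_\alpha\ge2$ if $\Phi=0$ on $(\alpha-1,\alpha)$, and $m_\beta\ge2$ if $\Phi=0$ on $(\beta,\beta+1)$.
\end{lemma}

\begin{proof}
The last statement follows from $\Phi\in C^k$. Write $q_n(t)=\sum_{l=0}^3b_{n,l}\binom3lt^l(1-t)^{3-l}$. Then
\[
\omega(t)^{k-1}q_n(t)=b_{n,0}t^{k-1}+\bigl(3b_{n,1}-(k+2)b_{n,0}\bigr)t^k+O(t^{k+1}),
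\]
with a symmetric expansion at $t=1$. Continuity of $\Phi^{(k-1)}$ and $\Phi^{(k)}$ at $n$ therefore means
\begin{equation}\label{eq:join}
b_{n-1,3}=b_{n,0}=\frac{3}{2k+4}\,(b_{n-1,2}+b_{n,1}).
\end{equation}
By Descartes' rule in the variable $t/(1-t)$, the number of zeros of $q_n$ in $(0,1)$ is at most the number of sign changes of $(b_{n,0},\dots,b_{n,3})$. So $N$ is at most the number of sign changes of the concatenated sequence for $\alpha\le n<\beta$. By~\eqref{eq:join}, deleting the entries at interior nodes does not change this number. What remains is a nonzero sequence of length $2(\beta-\alpha)+2$ whose first $m_\alpha$ and last $m_\beta$ entries vanish.
\end{proof}

\section{The locking threshold for parallel grids}\label{sec:parallel}

In this section the grids are parallel. In scaled coordinates, the background nodes in a given direction are $x_j=s+j\rho$, where $\rho$ is the mesh ratio and the offset $s$ may change with $h$.

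A count indicates what to expect. A $C^1$ background spline has $k-1$ free jumps per background node, while $\cH$ imposes two conditions per immersed node. These balance at $\rho=(k-1)/2$. On a single cell, however, $\cH$ has dimension four, so it cannot control the jumps at even one node when $k\ge6$.

\subsection{Locking above the critical ratio}

\begin{lemma}[Local interpolation of jets]\label{lem:interp}
Let $k\le5$ and $\rho>(k-1)/2$. There are an integer $R$ and, for each $\delta>0$, a constant $C_\delta$ with the following property. Suppose that all background nodes in $U=[x_0-R-1,x_0+R+1]$ have distance at least $\delta$ from $\Z$. Then any jet with entries in $[-1,1]$ is the jet at $x_0$ of some $\Phi\in\cH$ that is supported in $U$, has zero jet at all other background nodes, and satisfies $\|\Phi\|_{C^k}\le C_\delta$.
\end{lemma}

\begin{proof}
Assume $x_0\in(0,1)$. Put $\theta=2-(k-1)/\rho>0$ and fix an integer $R>2k/\theta$. Define $e$ on the integers of $[-R,R]$ by $e(0)=0$ and
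\[
e(\beta)-e(\alpha)=2(\beta-\alpha)-(k-1)\,\#\{j:\alpha<x_j<\beta\}\qquad(\alpha<\beta).
\]
If $(\alpha,\beta)$ contains $p$ nodes, then $2(\beta-\alpha)>(k-1)(p-1)$, so $e(\beta)-e(\alpha)\ge2-k$. For $k=5$ this difference is even. Hence, for all $k\le5$,
\begin{equation}\label{eq:drop}
e(\beta)-e(\alpha)\ge-2\qquad(\alpha<\beta).
\end{equation}
Let $\alpha_0$ minimize and $\beta_0$ maximize $e$. Since $|e(t)-\theta t|\le k-1$, we have $\alpha_0<0<\beta_0$ and $e(\beta_0)-e(\alpha_0)\ge2$.

We add interpolation points to obtain a square system. For integers $t\in[\alpha_0,\beta_0]$ let
\[
G(t)=\max\Bigl\{e(\alpha_0),\ \max_{\alpha_0\le t'\le t}e(t')-2\Bigr\},\qquad\tilde e=e-G .
\]
Then $G$ is nondecreasing, $\tilde e(\alpha_0)=0$, $\tilde e(\beta_0)=2$, and $0\le\tilde e\le2$ by~\eqref{eq:drop}. Choose $G(t+1)-G(t)$ new points in each cell $(t,t+1)$. Prescribe the value of $\Phi$ at these points and its jet at the background nodes. The number of conditions in $(\alpha,\beta)\subset(\alpha_0,\beta_0)$ is
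\[
2(\beta-\alpha)-\tilde e(\beta)+\tilde e(\alpha)\ge2(\beta-\alpha)-2.
\]
The total is $2(\beta_0-\alpha_0)-2$, which is the dimension of the subspace of $\cH$ supported in $[\alpha_0,\beta_0]$.

Suppose that a nonzero $\Phi$ in this subspace has zero data. Let $[\alpha,\beta]$ be a maximal run of cells on none of which $\Phi$ vanishes identically. Then $N+m_\alpha+m_\beta\ge2(\beta-\alpha)+2$, contrary to Lemma~\ref{lem:zeros}. The system is therefore invertible. It stays invertible, with bounded inverse, under small changes of $x_0$. The admissible $x_0$ form a compact set, which gives $C_\delta$.
\end{proof}

Fix an open interval $I\subset I_1$. Let $h\delta_h$ be the least distance from a background node in $I$ to an immersed node, in the first direction. Thus $\delta_h>0$ says that the two partitions have no common node in $I$.

\begin{lemma}[Rigidity]\label{lem:rigid}
Let $k\le5$, $\rho_1>(k-1)/2$ and $\psi\in C_c^\infty(I)$. For $h\le h_0(\psi)$ and $\delta_h\ge\delta>0$,
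\[
|(v_1,\psi^{(k+1)}\phi)|\le C(\psi,\delta)\,h^{-k}\|\phi\|_0\,D(\bv)\qquad\forall\bv\in V_h,\ \phi\in\cS_h .
\]
\end{lemma}

\begin{proof}
Summing the functions from Lemma~\ref{lem:interp} gives $\Phi\in\cH_h$ with the same jet as $\psi$ at every background node. Their supports have bounded overlap, so $|\Phi^{(l)}|\le C(\psi,\delta)h^{-l}$ for $l\le k$. Lemma~\ref{lem:transfer} bounds $(v_1,\Phi^{(k+1)}\phi)$ as required.

The functions $g,w$ in~\eqref{eq:gw} are continuous background splines. By~\eqref{eq:ibp},
\[
(v_1,(\psi-\Phi)^{(k+1)}\phi)=\sum_j[g']_{x_j}(\psi-\Phi)^{(k-1)}(x_j).
\]
Since $[g']_{x_j}=[g'-w]_{x_j}$, an inverse inequality gives
\begin{equation}\label{eq:jump}
|[g']_{x_j}|\le Ch^{-1}\|g'-w\|_{L^1(x_{j-1},x_{j+1})}.
\end{equation}
Finally, $\|g'-w\|_{L^1}\le C\|\phi\|_0D(\bv)$ by~\eqref{eq:gw}, and $|(\psi-\Phi)^{(k-1)}|\le C(\psi,\delta)h^{1-k}$.
\end{proof}

Let $\cR(I)$ be the closed subspace of $L^2(\Omega)$ defined by $\partial_1^{k+1}v=0$ in $I\times I_2\times\dots\times I_d$. On almost every segment of this box parallel to $\be_1$, an element of $\cR(I)$ is a single polynomial of degree at most $k$.

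\begin{theorem}[Locking and its onset]\label{thm:lock}
Let the grids be parallel, with $2\le k\le5$, $\rho_1>(k-1)/2$ and $\delta_h>0$ for all $h$. Let $\epsilon$ be the $L^2$ distance from $u_1^\infty$ to $\cR(I)$.
\begin{itemize}
\item[(a)] We have $\displaystyle\liminf_{h\to0}\lim_{\lambda\to\infty}\|\bu^\lambda-\bu_h^\lambda\|_0\ge\epsilon$.
\end{itemize}
Assume in addition that $\inf_h\delta_h>0$, and let $\lambda=\lambda(h)\to\infty$.
\begin{itemize}
\item[(b)] If $\lambda h^{2k}\to\infty$, then $\liminf_{h\to0}\|\bu^\lambda-\bu_h^\lambda\|_0\ge\epsilon$.
\item[(c)] If $\epsilon>0$, then $\bu^\lambda-\bu_h^\lambda\to0$, in either $L^2$ or $H^1$, if and only if $\lambda h^{2k}\to0$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $\bv_h\in V_h$ converge to $\bv$ in $L^2$. Suppose either that $D(\bv_h)=0$ for all $h$, or that $\inf\delta_h>0$ and $h^{-k}D(\bv_h)\to0$. Every $\phi\in L^2(I_2\times\dots\times I_d)$ is a limit of elements of $\cS_h$. Lemma~\ref{lem:rigid} thus gives $(v_1,\psi^{(k+1)}\phi)=0$ for all such $\phi$ and all $\psi\in C_c^\infty(I)$. In other words, $v_1\in\cR(I)$.

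By~\eqref{eq:energy}, the sequence $\bu_h^\infty$ in (a) and the sequence $\bu_h^\lambda$ in (b) are precompact in $L^2$ and satisfy these assumptions. All their cluster points therefore have first component in $\cR(I)$. This proves (a) and (b).

In (c), sufficiency is Proposition~\ref{prop:moderate}. Conversely, suppose that the error tends to zero in $L^2$ while $\lambda h^{2k}$ is bounded away from zero along a subsequence. Lemma~\ref{lem:criterion}(b) gives $h^{-k}D(\bu_h^\lambda)\to0$ along that subsequence. Hence $u_1^\infty\in\cR(I)$ and $\epsilon=0$.
\end{proof}

\begin{example}[Complete loss of a smooth solution]\label{ex:zero}
Take $0\ne\psi\in C_c^\infty(I\times I_2\times\dots\times I_d)$ and put
\[
p=\partial_1^{k+1}\psi,\qquad\bu=\nabla\partial_1p-(\Delta p)\be_1,\qquad\bff=-(\mu+\delta_\mu)\Delta\bu .
\]
The field $\bu$ is nonzero, divergence-free and supported in $\Omega_2$. It solves Problem~\ref{prob:cont} for every $\lambda$. The load $\bff$ is the sum of a gradient and a multiple of $(\partial_1^{k+1}\Delta^2\psi)\be_1$, so $(\bff,\bv)=0$ whenever $\bv\in Z$ and $v_1\in\cR(I)$. This applies to all cluster points in the preceding proof. By~\eqref{eq:energy}, $\bu_h^\infty\to0$ in $H^1$ in case (a), and $\bu_h^\lambda\to0$ in $H^1$ in case (b). The relative error tends to one.

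A concrete instance is $k=2$, $\Omega=(0,1)^d$ and $\Omega_2=(\frac13,\frac56)^d$, with the same spacing $h=2^{-n}$ on both grids. Here $I=I_1$ and $\delta_h=1/3$, and the computed solution tends to zero whenever $\lambda h^4\to\infty$.
\end{example}

\subsection{Uniform convergence below the critical ratio}
We call a direction with mesh ratio $\rho$ \emph{flexible} if one of the following holds:
\begin{itemize}
\item[(i)] $k\ge6$;
\item[(ii)] $\rho$ is irrational and $\rho<(k-1)/2$;
\item[(iii)] $\rho$ is rational and, for every $h$, the two partitions have a common node.
\end{itemize}

\begin{lemma}[Local functionals that vanish on $\cH$]\label{lem:functional}
In a flexible direction there are $R$ and $C$ such that, in scaled coordinates, every interval of length $R$ supports a functional
\[
\ell(\psi)=\sum_j\sum_{l=0}^{k-2}c_{jl}\,\psi^{(l)}(x_j)\qquad\text{with}\qquad\ell(1)=1,\quad\sum_{j,l}|c_{jl}|\le C,\quad\ell|_{\cH}=0 .
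\]
\end{lemma}

\begin{proof}
If $x_j$ is an integer, evaluation at $x_j$ has the required properties. This settles (iii), since common nodes then recur periodically.

In case (i), let $x_0=s\in(0,1)$ and set
\[
\ell(\psi)=\frac{(\omega^{1-k}\psi)^{(4)}(s)}{(\omega^{1-k})^{(4)}(s)}.
\]
The denominator is positive, because $\omega(t)^{1-k}$ is a power series in $(2t-1)^2$ with positive coefficients. The functional has order $4\le k-2$ and vanishes on $\cH$ by~\eqref{eq:cubic}. The quotients $(\omega^{1-k})^{(l)}/(\omega^{1-k})^{(4)}$, $l\le4$, are continuous on $(0,1)$ and have finite limits at both ends. The coefficients of $\ell$ are therefore bounded independently of $s$.

In case (ii) we may assume $k\le5$. For integers $t\ge1$ let $P(t)=k-2+(k-1)\lfloor t/\rho\rfloor$. Since $(k-1)\lfloor t/\rho\rfloor>2t-(k-1)$, we have $P(t)\ge2t$. Let $r\ge1$ be the least integer with $P(r)\ge2r+2$, which exists because $(k-1)/\rho>2$. For small $s\ge0$, consider on $\cH|_{[0,r]}$ the functionals
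\begin{equation}\label{eq:functionals}
q_0^{(l)}(s)\quad(0\le l\le k-3),\qquad\Phi^{(l)}(s+j\rho)\quad(0\le l\le k-2,\ 0<j\rho<r).
\end{equation}
They depend continuously on $s$, since no $j\rho$ with $j\ne0$ is an integer.

We claim that for $s=0$ they have no common null vector. Otherwise, let $\Phi\ne0$ be one, and let $[\alpha,\beta]\subset[0,r]$ be a maximal run of cells on none of which it vanishes identically. If $\alpha=0$, then $N+m_\alpha\ge P(\beta)$. If $\alpha>0$, then $m_\alpha\ge2$, $N\ge P(\beta)-P(\alpha)$ and $P(\alpha)\le2\alpha+1$. In both cases $N+m_\alpha\ge P(\beta)-2\alpha$. Moreover $P(\beta)+m_\beta\ge2\beta+2$, because either $\beta=r$ or $m_\beta\ge2$. Together these inequalities contradict Lemma~\ref{lem:zeros}.

The functionals~\eqref{eq:functionals} thus span the dual of $\cH|_{[0,r]}$ for all small $s\ge0$. Hence $q_0^{(k-2)}(s)$ is a combination of them, with coefficients $A_l(s)$, $B_{jl}(s)$ that can be chosen continuous up to $s=0$. For $s>0$, the functional
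\[
\ell_s(\psi)=(\omega^{1-k}\psi)^{(k-2)}(s)-\sum_{l\le k-3}A_l(s)\,(\omega^{1-k}\psi)^{(l)}(s)-\sum_{j,l}B_{jl}(s)\,\psi^{(l)}(s+j\rho)
\]
vanishes on $\cH$. As $s\to0$, the first term of $\ell_s(1)$ has exact order $s^{3-2k}$, and the others are $O(s^{4-2k})$. So $\ell_s(1)\ne0$ on some interval $[s_1,s_2]$ with $0<s_1<s_2$, and there $\ell_s/\ell_s(1)$ has bounded coefficients. As $\rho$ is irrational, nodes with fractional part in $[s_1,s_2]$ occur with gaps bounded independently of the offset.
\end{proof}

\begin{theorem}[Uniform convergence]\label{thm:free}
If the grids are parallel and every direction is flexible, the method converges uniformly.
\end{theorem}

\begin{proof}
Fix a direction $i$, and let $E$ refer to it. We first show that each $F\in C_c^\infty(J_i)$ is the $H^2$ limit of $C^1$ background splines $g_h\in H_0^2(J_i)$ with $Eg_h=0$.

Consider $(x-y)_+^k$ for $y\in J_i\setminus\partial I_i$. If $y\notin I_i$, move $y$ to the nearest background node. The resulting spline is a polynomial on $I_i$ for small $h$, so $E$ annihilates it. If $y\in I_i$, take the functional $\ell$ of Lemma~\ref{lem:functional}, in physical coordinates and supported within $Ch$ of $y$, and set
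\[
g_h(x)=\ell\bigl((x-\cdot)_+^k\bigr).
\]
This is a combination of the functions $(x-x_j)_+^{k-l}$, $l\le k-2$, with coefficients $O(h^l)$, and the coefficients with $l=0$ sum to one. Hence $g_h\in C^1$ and $g_h\to(x-y)_+^k$ in $H^2$. For $\Phi\in\cH_h$, Taylor's formula gives $(g_h,\Phi^{(k+1)})=(-1)^{k+1}k!\,\ell(\Phi)=0$. Lemma~\ref{lem:commute} yields $Eg_h=0$ for small $h$.

Since $k!\,F(x)=\int F^{(k+1)}(y)(x-y)_+^k\,dy$, Riemann sums and a diagonal argument give splines $g_h\to F$ in $H^2$ with $Eg_h=0$ that vanish near the left end of $J_i$. Their values and slopes at the right end tend to zero. We remove these using two functions $(x-x_j)_+^2$ whose nodes converge to distinct points of $J_i$ to the right of $\overline{I_i}$. The correction vanishes on $I_i$ and tends to zero in $H^2$.

Now consider the fields
\[
\bv=(\partial_j\psi)\be_i-(\partial_i\psi)\be_j,\qquad\psi=F_1(x_1)\cdots F_d(x_d),\quad F_l\in C_c^\infty(J_l).
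\]
Their span is dense in $Z$. Indeed, by the Poincar\'e lemma with compact supports, every divergence-free test field on a box is a sum of such expressions with $\psi\in C_c^\infty(\Omega)$, and sums of products approximate $\psi$ in $H^2$. Replacing each $F_l$ by its approximation $g_{l,h}$ gives $\bv_h\in V_h$ with $\bv_h\to\bv$ and $\dv\bv_h=0$. Since $\Pi_lg_{l,h}'=(\Pi_lg_{l,h})'$, the field $\Pi\bv_h$ has the same form, with factors $\Pi_lg_{l,h}$. Thus $D(\bv_h)=0$. Lemma~\ref{lem:criterion}(a) now applies along every subsequence on which $\lambda$ converges in $[1,\infty]$, which proves the theorem.
\end{proof}

Matching grids fall under (iii). The locking in Theorem~\ref{thm:lock} is therefore caused by the coupling and not by the element. Combining the two theorems gives the exact threshold.

\begin{theorem}[Critical mesh ratio]\label{thm:threshold}
Let $k\ge2$, and let the grids be parallel with irrational ratios $\rho_1,\dots,\rho_d$. The method converges uniformly if and only if $k\ge6$ or $\max_i\rho_i<(k-1)/2$.
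\end{theorem}

\begin{proof}
Sufficiency is Theorem~\ref{thm:free}. Otherwise $k\le5$ and, after relabeling, $\rho_1>(k-1)/2$. The partitions in this direction share at most one node. One of the two open halves of $I_1$ is therefore free of common nodes for infinitely many $h$. Example~\ref{ex:zero} applies to that half and that subsequence.
\end{proof}

\begin{remark}[The test geometry of~\cite{BFHM}]
The boxes and numbers of unknowns in~\cite[Sect.~7.6]{BFHM} correspond to the ratios $25/52$, $25/24$ and $25/32$, and the refined grids share the coordinate planes. With $\cQ^2$ elements, this configuration converges uniformly by Theorem~\ref{thm:free}. If the half-width $0.3$ of the inclusion is replaced by any nearby irrational number, it locks by Theorem~\ref{thm:lock}.
\end{remark}

\section{Locking of every degree on rotated grids}\label{sec:rotated}

The exemption of the degrees $k\ge6$ relies on the grids being parallel. An oblique background face meets the immersed cells in many different positions, and each position gives new conditions. The following lemma, proved in Appendix~\ref{sec:appendix}, makes this precise.

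\begin{lemma}[Oblique faces]\label{lem:oblique}
Let $\Psi\ge0$ be continuous, nonzero and compactly supported, with $\partial_1^{k+1}\Psi\in L^\infty$. Let $\bn$ be a unit vector that is not a multiple of an integer vector. There is $R$ with the following property. Let $w$ be a polynomial of total degree at most $kd$ on each side of the plane $\bn\cdot x=0$, and let $y\in\R^d$. If
\[
F(x)\coloneqq\bigl(w,\partial_1^{k+1}\Psi(\cdot-x)\bigr)=0\qquad\text{for all }x\in y+\Z^d\text{ with }|x|\le R,
\]
then $\partial_1^{k+1}w=0$ in $\R^d$.
\end{lemma}

\begin{theorem}[Rotated grids]\label{thm:rotated}
Let $k\ge2$. Let the immersed cells be cubes of side $h$ and the background cells cubes of side $\rho h$. Assume that no axis of the background grid is parallel to an integer vector, which holds for almost every rotation. There is $\rho_0$, depending only on $k$ and the rotation, such that the method locks for every $\rho\ge\rho_0$. Assertions \textup{(a)--(c)} of Theorem~\ref{thm:lock} and the conclusions of Example~\ref{ex:zero} then hold with $I=I_1$ and no condition on $\delta_h$.
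\end{theorem}

\begin{proof}
By the proof of Theorem~\ref{thm:lock}, it suffices to show that for each $\psi\in C_c^\infty(\Omega_2)$ and all small $h$,
\begin{equation}\label{eq:rigidrot}
|(v_1,\partial_1^{k+1}\psi)|\le C(\psi)h^{-k}D(\bv)\qquad\forall\bv\in V_h.
\end{equation}
We work in scaled coordinates. The space $\cH$ contains the nonnegative function
\[
\Phi_0(t)=\begin{cases}t^k(1-|t|)_+^{k+1},&k\text{ even},\\ t^{k-1}(1-|t|)_+^{k+1}\bigl(1+(k+1)|t|\bigr),&k\text{ odd}.\end{cases}
\]
Let $B$ be the quadratic B-spline on $[0,3]$. Put $\Psi=\Phi_0(x_1)\prod_{i\ge2}B(x_i)$ and $\Psi_z=\Psi(\cdot-z)$ for $z\in\Z^d$. The support of $\Psi$ lies in the ball of radius $5$ about the origin. Let $R$ be the largest of the radii given by Lemma~\ref{lem:oblique} for the $d$ background axes, and set $\rho_0=2R+12$.

Let $U$ be the open cube formed by the $2^d$ background cells around a vertex, and let $w$ be continuous and piecewise $\cQ^k$ on $U$. Suppose that $(w,\partial_1^{k+1}\Psi_z)=0$ whenever $\operatorname{supp}\Psi_z\subset U$. The ball of radius $\rho/2$ about the center of an interior face lies in the two adjacent cells. Lemma~\ref{lem:oblique} therefore gives $\partial_1^{k+1}w=0$ in these cells and across their common face. Almost every line parallel to $\be_1$ avoids the faces of codimension two, so $\partial_1^{k+1}w=0$ in all of $U$. Since the space of such $w$ is finite dimensional, it follows that for every continuous piecewise $\cQ^k$ function $w$,
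\[
|(w,\partial_1^{k+1}\zeta)|\le C\|\zeta\|_{C^{k+1}}\sum_{\operatorname{supp}\Psi_z\subset U}|(w,\partial_1^{k+1}\Psi_z)|\qquad\forall\zeta\in C_c^\infty(U).
\]
The functionals in the sum remain admissible, and vary continuously, under small translations of $U$. By compactness of $\R^d/\Z^d$, the constant can be chosen independently of the position of $U$.

Apply this estimate to $w=v_1$, splitting $\psi$ by a smooth partition of unity that is subordinate to the cubes $U$ and periodic with the background grid. The pieces are bounded in $C^{k+1}$ in scaled coordinates. Returning to physical coordinates, we obtain
\[
|(v_1,\partial_1^{k+1}\psi)|\le C(\psi)\sum_{\operatorname{supp}\Psi_z\subset\Omega_2}|(v_1,\partial_1^{k+1}\Psi_z)|=C(\psi)\Bigl(v_1,\partial_1^{k+1}\sum_z\pm\Psi_z\Bigr)
\]
for suitable signs. The last sum belongs to $\cH_h\otimes\cS_h$ and is bounded independently of $h$. Lemma~\ref{lem:transfer} gives~\eqref{eq:rigidrot}.
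\end{proof}

\section{Spectral analysis of the AL preconditioners}\label{sec:spectral}

We now turn to the preconditioners of~\cite{BFHM}, with the weight $\ms W=\ms M^2$ chosen there. Let $m=\dim V_{2,h}\asymp h^{-d}$, and let $\ms R=\ms M^{-1}\ms C$ be the matrix of $\Pi$ in the nodal bases. Multiplying the last block row and column by $\ms M^{-1}$ does not change the preconditioned spectrum. The augmented matrix and the modified preconditioner then become
\[
\mathcal A_{\gamma_1,\gamma_2}=\begin{bmatrix}\ms A+\gamma_1\ms R^T\ms R&-\gamma_1\ms R^T&\ms R^T\\-\gamma_2\ms R&\ms A_2+\gamma_2\ms I&-\ms I\\ \ms R&-\ms I&0\end{bmatrix},\quad
\widetilde{\mathcal P}_{\gamma_1,\gamma_2}=\begin{bmatrix}\ms A+\gamma_1\ms R^T\ms R&-\gamma_1\ms R^T&\ms R^T\\0&\ms A_2+\gamma_2\ms I&-\ms I\\0&0&-\gamma_1^{-1}\ms I\end{bmatrix}.
\]
The ideal preconditioner $\mathcal P_\gamma$ for $\mathcal A_\gamma=\mathcal A_{\gamma,\gamma}$ is $\widetilde{\mathcal P}_{\gamma,\gamma}$ with the $(2,1)$-block $-\gamma\ms R$ restored. Define
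\begin{gather*}
\ms L=\ms R\ms A^{-1}\ms R^T,\qquad\ms K=(\ms I+\ms A_2\ms L)^{-1},\qquad\ms G=\ms K\ms A_2,\qquad\ms H=\ms L\ms K,\\
\ms T=(\ms A_2+\gamma_2\ms I)^{-1}(\ms I+\ms A_2\ms L)(\ms L+\gamma_1^{-1}\ms I)^{-1}.
\end{gather*}
Since $\ms A_2$ and $\ms L$ are positive semidefinite, $\ms K$ exists and has positive eigenvalues. The matrix $\ms T$ is equivalent to the reduced matrix in the proof of~\cite[Th.~5]{BFHM}. We derive it again for completeness.

\begin{lemma}[Reduced eigenproblems]\label{lem:reduced}
The matrices $\ms G$ and $\ms H$ are symmetric positive semidefinite, with
\begin{equation}\label{eq:GH}
\ms H=\ms R(\ms A+\ms R^T\ms A_2\ms R)^{-1}\ms R^T,\qquad
\ms y^T\ms G\ms y=\min_{\ms u}\bigl\{\ms u^T\ms A\ms u+(\ms y-\ms R\ms u)^T\ms A_2(\ms y-\ms R\ms u)\bigr\}.
\end{equation}
Moreover,
\[
\Spec(\mathcal P_\gamma^{-1}\mathcal A_\gamma)=\{1\}\cup\Bigl\{\frac{\gamma}{\gamma+\sigma}:\sigma\in\Spec(\ms G)\Bigr\},\qquad
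\Spec(\widetilde{\mathcal P}_{\gamma_1,\gamma_2}^{-1}\mathcal A_{\gamma_1,\gamma_2})=\{1\}\cup\Spec(\ms T),
\]
and the geometric multiplicities of the nonunit eigenvalues correspond.
\end{lemma}

\begin{proof}
The formula for $\ms H$ follows from $(\ms A+\ms R^T\ms A_2\ms R)\ms A^{-1}\ms R^T=\ms R^T(\ms I+\ms A_2\ms L)$. The minimum in~\eqref{eq:GH} is $\ms y^T(\ms A_2-\ms A_2\ms H\ms A_2)\ms y$, and $\ms A_2-\ms A_2\ms H\ms A_2=\ms G$ because $\ms K=\ms I-\ms A_2\ms H$.

Each preconditioner shares its first block row with the system, so $1$ is an eigenvalue. For $\nu\ne1$, the first and third rows of the eigenproblem for $(\ms u;\ms u_2;\ms p)$ are equivalent to
\[
\ms u=-(1-\nu)\ms A^{-1}\ms R^T\ms p,\qquad\ms u_2=-(1-\nu)\ms L\ms p+\nu\gamma_1^{-1}\ms p .
\]
In the ideal case the second row then reads $\nu\ms G\ms p=\gamma(1-\nu)\ms p$. In the modified case it reads $(\ms I+\ms A_2\ms L)\ms p=\nu(\ms A_2+\gamma_2\ms I)(\ms L+\gamma_1^{-1}\ms I)\ms p$.
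\end{proof}

We will use the standard scalings $\Spec(\ms M)\subset[ch^d,Ch^d]$, $\|\ms A_2\|\le C\lambda h^{d-2}$ and $\|\ms L\|\le Ch^{-d}$.

\subsection{Ideal preconditioner}

\begin{theorem}[Smallest eigenvalue]\label{thm:ideal}
Let $k\ge2$ and let the grids be parallel or rotated. For all sufficiently small $h$, all $\lambda\ge1$ and all $\gamma>0$, the smallest eigenvalue $\eta$ of $\mathcal P_\gamma^{-1}\mathcal A_\gamma$ satisfies
\[
\eta\asymp\frac{\gamma}{\gamma+\lambda h^{d-2}},
\]
and at least $cm$ eigenvalues lie in $[\eta,C\eta]$.
\end{theorem}

\begin{proof}
By~\eqref{eq:GH}, $\|\ms G\|\le\|\ms A_2\|\le C\lambda h^{d-2}$. Choose at least $cm$ tensor product quadratic B-splines on the immersed grid with disjoint supports in $\Omega_2$, and let $q$ be in their span. Then $\bz=\nabla q\in V_{2,h}$ and $\|q\|_0\le Ch\|\bz\|_0$. For every $\bv\in V_h$,
\begin{align*}
\|\bz\|_0^2&=(\nabla q,\bv)+(\nabla q,\bz-\Pi\bv)=-(q,\dv\bv)-(q,\dv(\bz-\Pi\bv))\\
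&\le Ch\lambda^{-1/2}\|\bz\|_0\bigl(a(\bv,\bv)+a_2(\bz-\Pi\bv,\bz-\Pi\bv)\bigr)^{1/2}.
\end{align*}
Minimizing over $\bv$ gives $\ms z^T\ms G\ms z\ge c\lambda h^{d-2}|\ms z|^2$. By the minimax principle, at least $cm$ eigenvalues of $\ms G$ are of order $\lambda h^{d-2}$. Lemma~\ref{lem:reduced} completes the proof.
\end{proof}

In~\cite[Remark~5]{BFHM}, scaling $\gamma$ with the coefficients of the scalar problem was found to be more than is needed in practice. With respect to $\lambda$, Theorem~\ref{thm:ideal} shows that $\gamma\gtrsim\lambda h^{d-2}$ is necessary for a uniform spectral bound, and that the small eigenvalues are not isolated outliers.

\subsection{Modified preconditioner}
For the modified variant no scaling of the parameters gives a uniform bound. The obstruction consists of multipliers that do work on divergence-free immersed fields but not on divergence-free background fields. They are constructed in Appendix~\ref{sec:appendix}.

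\begin{lemma}[Incompatible local modes]\label{lem:pairs}
Let the grids be parallel, with $\rho_1>(k-1)/k$ and $\rho_1\ne1$. There is $R$ such that every cube $U\subset\Omega_2$ of side $Rh$ supports nonzero fields $\bchi,\bz\in V_{2,h}$ with
\[
\dv\bz=0,\qquad(\bchi,\bz)\ge c\|\bchi\|_0\|\bz\|_0,\qquad|(\bchi,\bv)|\le Ch\|\bchi\|_0\|\dv\bv\|_{0,U}\quad\forall\bv\in V_h .
\]
\end{lemma}

Let $\kappa(\gamma_1,\gamma_2)=\max|\nu|/\min|\nu|$, where $\nu$ ranges over $\Spec(\widetilde{\mathcal P}_{\gamma_1,\gamma_2}^{-1}\mathcal A_{\gamma_1,\gamma_2})$.

\begin{theorem}[Lower bound for all augmentation parameters]\label{thm:modified}
Let $k\ge2$, and let the grids be parallel, with $\rho_1>(k-1)/k$ and $\rho_1\ne1$. For all sufficiently small $h$, all $\lambda\ge1$ and all $\gamma_1,\gamma_2>0$,
\begin{equation}\label{eq:kappa}
\kappa(\gamma_1,\gamma_2)\ge c\max\Bigl\{\frac{\lambda}{1+\gamma_2h^{2-d}},\ \gamma_2\Bigr\}.
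\end{equation}
Moreover,
\begin{equation}\label{eq:best}
c\,h^{(d-2)/2}\lambda^{1/2}\le\inf_{\gamma_1,\gamma_2>0}\kappa(\gamma_1,\gamma_2)\le Ch^{-1}\lambda^{1/2}.
\end{equation}
\end{theorem}

\begin{proof}
The matrix $\ms T$ need not be normal, so we argue with traces:
\[
\max|\nu|\ge\max\{1,\ m^{-1}\tr\ms T\},\qquad1/\min|\nu|\ge\max\{1,\ m^{-1}\tr\ms T^{-1}\}.
\]
With $\ms X=\ms A_2+\gamma_2\ms I$ and $\ms Y=\ms I+\gamma_1\ms L$, we have
\begin{equation}\label{eq:split}
\ms T=\gamma_1\ms X^{-1}\ms Y^{-1}+(\ms X^{-1}\ms A_2)(\gamma_1\ms L\ms Y^{-1}),\qquad
\ms T^{-1}=\ms H\ms A_2+\gamma_1^{-1}\ms G+\gamma_2\ms H+\gamma_2\gamma_1^{-1}\ms K .
\end{equation}
A product of two symmetric positive semidefinite matrices has nonnegative trace. Hence every term in~\eqref{eq:split} has nonnegative trace.

\emph{The smallest modulus.} The proof of Theorem~\ref{thm:ideal} gives $\tr\ms G\ge cm\lambda h^{d-2}$. Next, take $C^1$ background splines $F_i\in H_0^2(J_i)$, bounded in $H^2$, with $F_2=x_2$ on $I_2$ and $F_i=1$ on $I_i$ for $i\ne2$. Local quadratic quasi-interpolants of fixed smooth functions have these properties. With $\psi=\prod_iF_i$, the field $\bv=(\partial_2\psi)\be_1-(\partial_1\psi)\be_2\in V_h$ is divergence-free and equals $\be_1$ on $\Omega_2$. Thus $a(\bv,\bv)+a_2(\Pi\bv,\Pi\bv)\le C$ and $|\ms R\ms v|^2\ge cm$. By~\eqref{eq:GH}, $\tr\ms H\ge\|\ms H\|\ge cm$. Consequently,
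\begin{equation}\label{eq:min}
\frac1{\min|\nu|}\ge c\max\Bigl\{\frac{\gamma_1+\lambda h^{d-2}}{\gamma_1},\ \gamma_2\Bigr\}.
\end{equation}

\emph{The largest modulus.} Apply Lemma~\ref{lem:pairs} on at least $cm$ cubes, separated from each other by two layers of immersed cells. Let the columns of $\ms Z$ be the normalized coefficient vectors of the fields $\bz$. Let the columns of $\ms P$ be the normalized images under $\ms M$ of the coefficient vectors of the fields $\bchi$. Both matrices have orthonormal columns, and the diagonal entries of $\ms Z^T\ms P$ are at least $c$.

Since $\dv\bz=0$, we have $\ms Z^T\ms A_2\ms Z\le Ch^{d-2}\ms I$. A vector $\ms p$ in the range of $\ms P$ corresponds to a combination $\bchi$ of the local fields. By Lemma~\ref{lem:pairs} and the Cauchy--Schwarz inequality,
\[
\ms p^T\ms L\ms p=\max_{0\ne\bv\in V_h}\frac{(\bchi,\bv)^2}{a(\bv,\bv)}\le\frac{Ch^2}{\lambda}\|\bchi\|_0^2\le\frac{C}{\lambda h^{d-2}}|\ms p|^2 .
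\]
It follows that
\[
\ms X^{-1}\ge\ms Z(\ms Z^T\ms X\ms Z)^{-1}\ms Z^T\ge\frac{c\,\ms Z\ms Z^T}{h^{d-2}+\gamma_2},\qquad
\ms Y^{-1}\ge\ms P(\ms P^T\ms Y\ms P)^{-1}\ms P^T\ge\frac{c\,\lambda h^{d-2}\,\ms P\ms P^T}{\gamma_1+\lambda h^{d-2}} .
\]
The trace of $\ms Z\ms Z^T\ms P\ms P^T$ is the squared Frobenius norm of $\ms Z^T\ms P$, which is at least $cm$. Therefore
\begin{equation}\label{eq:max}
\max|\nu|\ge\frac{\gamma_1}{m}\tr(\ms X^{-1}\ms Y^{-1})\ge\frac{c\,\gamma_1\lambda h^{d-2}}{(h^{d-2}+\gamma_2)(\gamma_1+\lambda h^{d-2})}.
\end{equation}
Combining~\eqref{eq:min} with~\eqref{eq:max} and with $\max|\nu|\ge1$ gives~\eqref{eq:kappa}. The lower bound in~\eqref{eq:best} follows from the first term of~\eqref{eq:kappa} if $\gamma_2\le h^{d-2}$, and from the geometric mean of the two terms otherwise.

\emph{The upper bound.} Take $\gamma_1=\gamma_2=(\|\ms A_2\|/\|\ms L\|)^{1/2}$, and put $\tau=(\|\ms A_2\|\,\|\ms L\|)^{1/2}\le Ch^{-1}\lambda^{1/2}$. By~\eqref{eq:split}, $\|\ms T\|\le2$. With $\ms N=\ms A_2^{1/2}\ms L^{1/2}$ we have $\ms A_2\ms H=\ms A_2^{1/2}\ms N(\ms I+\ms N^T\ms N)^{-1}\ms L^{1/2}$, so $\|\ms A_2\ms H\|\le\tau/2$. Since $\ms K=\ms I-\ms A_2\ms H$, $\|\ms G\|\le\|\ms A_2\|$ and $\|\ms H\|\le\|\ms L\|$, formula~\eqref{eq:split} gives $\|\ms T^{-1}\|\le1+3\tau$. Hence $\kappa\le2(1+3\tau)$.
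\end{proof}

\begin{remark}[Small $\gamma_2$]
The strategy recommended in~\cite{BFHM} is to take $\gamma_1$ large and $\gamma_2$ small. For $\gamma_2\le h^{d-2}$, inequality~\eqref{eq:kappa} gives $\kappa\ge c\lambda$ for every $\gamma_1$, uniformly in $h$. Theorem~\ref{thm:modified} also covers configurations that converge uniformly by Theorem~\ref{thm:free}, so the spectral barrier is present even without locking.
\end{remark}

\section{Conclusions}\label{sec:conclusions}

We have studied the FD-DLM displacement formulation of elasticity in the incompressible limit, for $\cQ^k$ elements with $k\ge2$ on uniform Cartesian grids. Two grids that are each free of locking can lock when coupled. For parallel grids with irrational ratios, this happens exactly when $k\le5$ and some ratio exceeds $(k-1)/2$. For almost every rotation of cubic grids, it happens for every degree at sufficiently large ratios. The ideal AL preconditioner has a uniformly bounded spectrum only if $\gamma$ grows in proportion to $\lambda h^{d-2}$. Under the assumptions of Theorem~\ref{thm:modified}, no choice of parameters achieves this for the modified one.

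Our results do not decide the critical ratio itself, or rational ratios below it, when the grids have no common nodes and $k\le5$. We have also not determined the threshold $\rho_0$ for rotated grids, or the rates in Theorem~\ref{thm:free}. Mixed formulations with a pressure on each mesh, and the effect of the spectral bounds on GMRES, require a separate analysis.

\appendix
\section{Proofs of the auxiliary lemmas}\label{sec:appendix}

\subsection*{Proof of Lemma~\ref{lem:oblique}}
Write $x=t\bn+\tau$ with $\tau\perp\bn$. The function $w$ is a polynomial in $\tau$ whose coefficients depend on $t$. The same is then true of $F$, with continuous coefficients.

Suppose first that $F$ vanishes on all of $y+\Z^d$. The group $\bn\cdot\Z^d$ is dense in $\R$. Given $\epsilon>0$, choose finitely many integer vectors whose normal components are $\epsilon$-dense in $[-\sqrt d,\sqrt d]$. Starting from any point of a plane $\bn\cdot x=t$, move to a nearest point of $y+\Z^d$ and add a suitable one of these vectors. We reach a point of $y+\Z^d$ within $\epsilon$ of the plane, at a distance from the starting point bounded in terms of $\epsilon$ alone. Hence, for any $t$ and any unit vector $\tau\perp\bn$, there are points $t_l\bn+\tau_l\in y+\Z^d$ with
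\[
t_l\to t,\qquad|\tau_l|\to\infty,\qquad\tau_l/|\tau_l|\to\tau .
\]
If $F\not\equiv0$ had degree $N$ in the tangential variable, dividing by $|\tau_l|^N$ would show that its homogeneous part of degree $N$ vanishes at every such $(t,\tau)$. Thus $F\equiv0$.

Let $T=\partial_1^{k+1}w$ and $\check\Psi(x)=\Psi(-x)$, so that $T*\check\Psi=\pm F=0$. On either side of the plane, $T$ is a polynomial. Convolution with $\check\Psi$ multiplies the leading part of a polynomial by $\int\Psi>0$. Looking far from the plane, we see that both polynomials vanish. Therefore $T=\sum_\alpha\tau^\alpha T_\alpha(t)$, a finite sum in which each $T_\alpha$ is supported at $t=0$. For the multi-indices of highest degree we get $T_\alpha*\overline\Psi=0$, where $\overline\Psi(t)=\int\check\Psi(t\bn+\tau)\,d\tau$ is nonzero. Both factors have compact support, so their Fourier transforms are entire, and $T_\alpha=0$. Hence $T=0$.

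The functionals $w\mapsto F(x)$, $x\in y+\Z^d$, thus separate the points of the finite-dimensional space of admissible $w$ modulo $\ker\partial_1^{k+1}$. Finitely many of them already do so, and by continuity they still do when $y$ is changed slightly. Compactness of $\R^d/\Z^d$ gives one radius $R$ for all $y$. \qed

\subsection*{Proof of Lemma~\ref{lem:pairs}}
We work in scaled coordinates and write $\rho=\rho_1$. We first find a fixed integer $r$ and, for every offset, two immersed splines with the following properties. The spline $p$ is continuous, supported in $[0,r]$, orthogonal to all $C^1$ background splines, and has $\|p\|_0=1$. The spline $\zeta$ is $C^1$, supported in $[-3,r+3]$, and satisfies $\|\zeta\|_0\le C$ and $(p,\zeta)\ge c$.

On $[0,r]$, the $C^1$ background splines span a space of dimension at most $2k+(k-1)r/\rho$. If $\rho>1$ and $r$ is large, this is less than $(k-1)r-2$, the dimension of the space of $C^1$ immersed splines supported in $[0,r]$. We can then choose $p\in C^1$ and take $\zeta=p$.

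Now let $(k-1)/k<\rho<1$. The continuous immersed splines supported in $[0,r]$ form a space of dimension $kr-1$, so $p$ exists for large $r$. We claim that $p$ is not orthogonal to all $C^1$ immersed splines. Otherwise
\[
\Phi(x)=\int p(t)(x-t)_+^k\,dt
\]
has zero jet at the nodes of both grids. Let $(n,n+1)$ be the first cell on which $p\not\equiv0$. Since $p(n)=0$, the polynomial $\Phi(n+t)$ vanishes to order $k+2$ at $t=0$. It also vanishes to order $k-1$ at $t=1$ and has degree at most $2k+1$. It is thus a nonzero multiple of $t^{k+2}(1-t)^{k-1}$ and has no zero in the open cell. But this cell contains a background node because $\rho<1$, a contradiction.

The pairs $(s,p)$ consisting of an offset $s\in[0,\rho]$ and an admissible $p$ form a compact set. The $L^2(0,r)$ projection of $p$ onto the $C^1$ immersed splines therefore has norm bounded below. Extending this projection by its B-spline expansion gives $\zeta$.

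Let $B$ be the quadratic B-spline on $[0,3]$. Set
\[
\phi=B(x_2+2)B(x_3),\qquad\psi=\zeta(x_1)B(x_2)B(x_3),
\]
omitting the last factors if $d=2$. Pass to physical coordinates and define
\[
\bchi=p\,\phi\,\be_1,\qquad\bz=(\partial_2\psi)\be_1-(\partial_1\psi)\be_2 .
\]
For $R$ large enough, the construction can be placed so that $U$ contains both supports and the neighboring background cells. Clearly $\dv\bz=0$. Since $B'>0$ on $(0,1)$, we have $\int B(t+2)B'(t)\,dt>0$, and hence $(\bchi,\bz)\ge c\|\bchi\|_0\|\bz\|_0$.

Finally, let $\bv\in V_h$ and take $g,w$ from~\eqref{eq:gw}. On the interval corresponding to $[0,r]$, the function $g-\sum_j[g']_{x_j}(x-x_j)_+$ is a $C^1$ background spline, where the sum runs over the nodes in that interval. Using~\eqref{eq:jump} and $\|\bchi\|_0\asymp h^{d/2}$, we conclude that
\[
|(\bchi,\bv)|=|(p,g)|\le Ch^2\sum_j|[g']_{x_j}|\le Ch\|\dv\bv\|_{L^1(U)}\le Ch\|\bchi\|_0\|\dv\bv\|_{0,U}.
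\]
This is the last required property. \qed

\end{document}
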